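# The Exact Cost of Overfitting under Randomized Ablation

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation certifies a classifier against sparse attacks by letting a base classifier vote on copies of an image in which only $k$ of the $d$ pixels are kept. Levine and Feizi observed that the base classifier overfits, although it never sees a whole training image. In this paper, we determine how much a model must store about its training images in order to do so. Consider $N$ images with independent pixels over a fixed alphabet, with $1\ll\ln(N/k)\ll d/k$. We prove that any model holding $I$ nats about these images overfits, in expectation, at most $I/\big((d/k)\ln(N/k)\big)+o(N)$ of them. Explicit classifiers attain this bound, including its constant. This gives the exact trade-off between stored information and certified training accuracy on random labels. The methods behind known laws of robustness and memorization bounds give a cost of order $d/k$ per image. The additional logarithm is present even with two classes, and it disappears if the random masks are replaced by a fixed partition. The bound extends to dependent pixels.

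## Introduction

Randomized smoothing makes a classifier certifiably robust by taking a vote over random corruptions of its input (Cohen, Rosenfeld, and Kolter 2019). For attacks that change few pixels, Levine and Feizi (2019) proposed to corrupt the input by *ablation*: keep $k$ random pixels out of $d$, and hide the rest. A nearly unanimous vote then certifies a radius of about $(d/k)\ln 2$. Later work has sharpened and generalized this certificate (Jia et al. 2022; Scholten et al. 2023).

Levine and Feizi also reported a side effect that surprised them. On CIFAR-10, with 50 of 1,024 pixels retained, their base classifier was correct on 96.6% of ablated training images but only 68.3% of ablated test images. The masks were drawn afresh throughout training, so the network was recognizing training images from sets of pixels that it had never seen together. What must a model store to be able to do this?

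Fitting arbitrary labels (Zhang et al. 2017) takes only a constant number of bits per image when nothing is ablated. Robust fitting is known to cost more. The law of robustness (Bubeck and Sellke 2021; Kumar, Luo, and Sellke 2024) shows this using concentration of measure. Brown et al. (2021) and Feldman, Kornowski, and Lyu (2025) prove related bounds using strong data processing inequalities. For ablation with a fixed number of classes, both methods lead to a cost of order $d/k$ per image.

In this work, we show that the true cost is $(d/k)\ln(N/k)$ nats per image. A cost of $(d/k)\ln N$ would be expected if the classifier had to say *which* training image it was shown, as in identification systems (Westover and O'Sullivan 2008; Tuncel 2009). Here it has to output only one bit, so counting the possible answers gives no logarithm. The logarithm arises because the ablations of weakly stored images blend together. Each such image may be easy to recognize on its own, but their mixture is indistinguishable from ablated test data.

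Our contributions are the following:

- We bound the number of training images that any learner can overfit, and hence its gap in certified accuracy, in terms of the information it stores.
- We construct classifiers that meet the bound with the same leading constant.
- We show that, for large training sets, the stored information reveals individual pixels.

## Preliminaries and Notation

An image is an element of $\mathcal S^d$, where $|\mathcal S|=q\ge2$. For a $k$-element set $T\subseteq[d]$, the *view* $\mathrm{Ablate}(x,T)$ replaces every pixel of $x$ outside $T$ by NULL. A base classifier $f$ maps views to one of $c\ge 2$ classes. With $T$ uniformly random, its votes on $x$ are
$$p_i(x)=\Pr_T\big(f(\mathrm{Ablate}(x,T))=i\big).$$
Following Levine and Feizi, an image $x$ with label $y$ is *certified at radius* $\rho$ if $p_y(x)>1/2+\Delta(\rho)$, where $\Delta(\rho)=1-\binom{d-\rho}{k}/\binom dk$.

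The training set $\mathcal D$ consists of $N=cn$ independent images $X_a$, with $n$ drawn from each class distribution. We speak of *random labels* when all class distributions are equal. A *learner* is any randomized map from $\mathcal D$ to a base classifier, and we write $I=I(f;\mathcal D)$ for the mutual information in nats. A model with $B$ bits of weights has $I\le B\ln2$. The learner may read whole images, so our lower bounds also cover training on ablated ones.

Let $\bar p^{\,y}_i$ be the mean of $p_i(x)$ over a test image $x$ of class $y$, for the learned $f$. An image $x$ of class $y$ is **$\varepsilon$-overfit** if $p_i(x)>\bar p^{\,y}_i+\varepsilon$ for some $i$.

For each class distribution $\pi$, we assume that the pixel marginals satisfy $\pi_j(v)\ge\beta>0$ for all $v\in\mathcal S$. We measure dependence between pixels by a constant $C\geq1$ such that, for each class,
$$\sum_{j=1}^d D(\nu_j\|\pi_j)\le C\,D(\nu\|\pi)\quad\text{for every distribution }\nu\text{ on }\mathcal S^d.\tag{1}$$
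This is a form of entropic independence (Anari et al. 2022). It holds with $C=1$ for independent pixels, and with constant $C$ if each of $d/C$ independent pixels is repeated $C$ times. Averaging (1) over posterior distributions gives, for $x\sim\pi$ and any random variable $V$,
$$\sum_j I(x_j;V)\le C\,I(x;V).\tag{2}$$

Finally, let $\Lambda=\ln(N/k)$. The numbers $q,c,\beta$ are fixed. Unless otherwise stated, limits are taken with
$$\Lambda\to\infty,\qquad Ck\Lambda=o(d).\tag{3}$$
For independent pixels we take $C=1$. For dependent pixels we also require $Ck^2=o(d)$.

## The Cost of Overfitting

We begin with a general bound, from which the statements about accuracy follow.

**Theorem 1.** *For every fixed $\varepsilon>0$ and every learner, the expected fraction of training images that are $\varepsilon$-overfit is at most $\tau+o(1)$, where*
$$\tau=\frac{Ck\,I}{dN\Lambda}.$$

The proof first makes the posterior of each image nearly a product distribution, using the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). It then shows that a mixture of these products looks like test data. This step resembles soft covering (Han and Verdú 1993). However, the components of our mixture depend on the learner and are not independent, so we control the mixture one pixel at a time.

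*Proof.* We treat one class at a time and omit it from the notation $\pi,\bar p_i$. Let $X$ be the $n\times d$ matrix whose rows $X_1,\dots,X_n$ are its training images. Let $W$ be any finite-valued random variable that determines $f$ and satisfies
$$\tau_W:=\frac{Ck\,I(W;X)}{dn\Lambda}=O(1).$$
Steps 1–3 hold for every such $W$. We choose $W$ in Step 4.

**Step 1: revealing a few columns.** Choose an integer $s_0$ with $k\Lambda=o(s_0)$ and $s_0=o(d)$. For dependent pixels, also require $s_0=o(d\Lambda/(Ck))$, which is possible because $Ck^2=o(d)$.

Let $\sigma=(j_1,\dots,j_d)$ be a uniformly random ordering of $[d]$, independent of $(X,W)$. Let $V_s$ consist of $W$, the indices $j_1,\dots,j_s$, and the corresponding columns of $X$. Define
$$b_s=\frac1n\sum_a I(X_{a,j_{s+1}};V_s\mid\sigma).$$
By symmetry, $j_{s+1}$ can be replaced here by any later index.

For independent pixels, the unrevealed entries are independent of each other and of the revealed entries. Therefore $n(d-s)b_s\le I(W;X)$. For dependent pixels, (2) and the independence of the rows give
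$$n(d-s)b_s\le C\,I(X;V_s\mid\sigma)\le C\big(I(W;X)+ns\ln q\big).$$
In both cases,
$$k\,b_s\le(\tau_W+o(1))\Lambda\qquad\text{for all }s\le s_0+k.\tag{4}$$

Next, take the conditional law of $(X_{a,j_{s+1}},\dots,X_{a,j_{s+k}})$ given $(V_s,\sigma)$. Let $K_s$ be its expected divergence from the product of its marginals, averaged over $a$. By the chain rule,
$$K_s=\frac1n\sum_a\sum_{l=1}^{k-1}I\big(X_{a,j_{s+l+1}};X_{a,j_{s+1}},\dots,X_{a,j_{s+l}}\mid V_s,\sigma\big)\le\sum_{l=1}^{k-1}(b_{s+l}-b_s).$$
The inequality replaces $l$ entries of row $a$ by their whole columns. Summing over $0\le s<s_0$, the right side telescopes to at most $k^2\max_{s\le s_0+k}b_s=O(k\Lambda)$. Hence some $s<s_0$ has $K_s=o(1)$.

Fix this $s$, write $V=V_s$, and let $J$ be the set of unrevealed positions. Let $\mu_{a,j}$ be the law of $X_{a,j}$ given $V$, and define
$$t_a=\frac{k}{|J|}\sum_{j\in J}D(\mu_{a,j}\|\pi_j).$$
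By (4),
$$\mathbb E\,\frac1n\sum_a t_a=k\,b_s\le(\tau_W+o(1))\Lambda.\tag{5}$$
Fix $\delta\in(0,1)$, and call image $a$ *light* if $t_a\le(1-\delta)\Lambda$.

**Step 2: light images blend together.** Condition on $V$. Regard a view as a list of $k$ pairs $(j,v)$, whose positions $j$ are drawn from $J$ without replacement. We consider three laws on views:

- Under $R_a$, the values are those of $X_a$.
- Under $P_a$, the values are drawn independently from the $\mu_{a,j}$.
- Under $Q$, the values are drawn independently from the $\pi_j$.

Pinsker's inequality gives
$$\mathbb E\,\frac1n\sum_a\mathrm{TV}(R_a,P_a)\le\sqrt{K_s/2}=o(1).\tag{6}$$

Let $h_{a,j}=\mu_{a,j}/\pi_j$, and let $L_{a,l}$ be the product of $h_{a,j}(v)$ over the first $l$ pairs of the view. Set $r=\lceil k\Lambda\rceil$, so that $\ln(n/r)=(1-o(1))\Lambda$. Let $\Omega$ be the set of $\omega\in[0,1/r]^n$ with $\sum_a\omega_a\le1$, and put
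$$\gamma=\frac2d\,\max_{\omega\in\Omega}\ \sum_{j\in J}\mathbb E_{v\sim\pi_j}\Big(\sum_a\omega_a\big(h_{a,j}(v)-1\big)\Big)^2.$$
We use two estimates, both derived in the appendix:
$$P_a\Big(\max_{l\le k}L_{a,l}>n/r\Big)=o(1)\quad\text{uniformly over $V$ and light $a$},\tag{7}$$
$$\mathbb E\,\gamma=o(1/k).\tag{8}$$

Let $G$ be any set of light images determined by $V$. Say that $a\in G$ is *alive* at time $l$ if $L_{a,0},\dots,L_{a,l}\le n/r$. Put $\omega_{a,l}=L_{a,l}/n$ for alive $a\in G$, and $\omega_{a,l}=0$ for all other $a$. Let $Z_l=\sum_a\omega_{a,l}$, so that $Z_0=|G|/n$. With $(j,v)$ the next pair of the view, define
$$M_0=0,\qquad M_{l+1}=M_l+\sum_a\omega_{a,l}\big(h_{a,j}(v)-1\big).$$
Under $Q$, this is a martingale. Removing an image can only decrease $Z$, so
$$0\le Z_l\le |G|/n+M_l.$$

The vector $(\omega_{a,l})_a/\max(1,Z_l)$ lies in $\Omega$, and the next position is uniform on at least $d/2$ elements of $J$. The conditional variance of the next increment is therefore at most
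$$\gamma\max(1,Z_l)^2\le2\gamma(1+M_l^2).$$
It follows that $1+\mathbb E_QM_k^2\le(1+2\gamma)^k$.

Since $L_{a,k}=dP_a/dQ$, for any set $\mathcal E$ of views, (7) gives
$$\frac1n\sum_{a\in G}P_a(\mathcal E)\le\mathbb E_Q[Z_k\mathbf 1_{\mathcal E}]+o(1)\le\frac{|G|}{n}Q(\mathcal E)+\sqrt{e^{2k\gamma}-1}+o(1).$$
The left side is at most 1, so the square root may be truncated at 1. By (8), the truncated term has expectation $o(1)$. Together with (6), this shows that for any $\mathcal E$ determined by $V$,
$$\mathbb E\,\frac1n\sum_{a\in G}\big(R_a(\mathcal E)-Q(\mathcal E)\big)\le o(1).\tag{9}$$

**Step 3: returning to votes.** Let $p_i^J(x)$ be the vote for class $i$ when the mask is drawn within $J$. We claim that for fixed $f$ and $x$,
$$\mathbb E_J\big(p_i^J(x)-p_i(x)\big)^2=O(k/d).\tag{10}$$
To see this, draw $m=\lfloor|J|/k\rfloor$ disjoint masks at random within $J$. Then $p_i^J(x)$ is the conditional expectation, given $J$, of the fraction of these masks that vote for $i$. Unconditionally, any two of the masks form a uniform edge of the Kneser graph. The nontrivial normalized eigenvalues of this graph are at most $k/(d-k)$ in absolute value (Lovász 1979). The fraction therefore has mean $p_i(x)$ and variance at most $1/m+k/(d-k)$, which proves (10).

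Now let $\mathcal E$ be the set of views on which $f$ outputs $i$. Then
$$R_a(\mathcal E)=\mathbb E[p_i^J(X_a)\mid V],\qquad Q(\mathcal E)=\mathbb E_{x\sim\otimes_j\pi_j}\,p_i^J(x).$$
Because $J$ is independent of $(X,f)$, (10) lets us replace $p_i^J$ by $p_i$ in (9) at a cost of $o(1)$. For dependent pixels, we can also replace $\otimes_j\pi_j$ by $\pi$, using Pinsker's inequality. Indeed, the chain rule and (2) give
$$\mathbb E_T\,D\big(\pi_T\,\|\otimes_{j\in T}\pi_j\big)\le\sum_{l<k}\frac{Cl\ln q}{d-l}=o(1).$$
We conclude that for every set $G$ of light images determined by $V$, and every class $i$,
$$\mathbb E\,\frac1n\sum_{a\in G}\big(p_i(X_a)-\bar p_i\big)\le o(1).\tag{11}$$

**Step 4: counting.** Let $\tau'=Ck\,I(f;X)/(dn\Lambda)$. The images of different classes are independent, so the average of $\tau'$ over classes is at most $\tau$. It suffices to bound the expected overfit fraction of our class by $\tau'+o(1)$, and we may assume $\tau'\le1$.

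Let $z_a$ be the least $i$ with $p_i(X_a)>\bar p_i+\varepsilon$, or $0$ if there is none. Take $W=(f,z_1,\dots,z_n)$. These tags add at most $n\ln(c+1)$ nats, so $\tau_W=\tau'+o(1)$.

For each class $i$, apply (11) to the light images with $z_a=i$. Every summand exceeds $\varepsilon$, so the expected fraction of images that are both light and overfit is $o(1)$. By (5) and Markov's inequality, the expected fraction that are not light is at most $\tau'/(1-\delta)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

### Consequences for Accuracy and Privacy

**Corollary 1.** *The expected training accuracy of the base classifier, on fresh masks, exceeds its expected test accuracy by at most $\tau+o(1)$. If $\Delta(\rho)-\Delta(\rho')$ is bounded below by a positive constant, then*
$$\mathbb E[\text{certified training accuracy at }\rho]\le\mathbb E[\text{certified test accuracy at }\rho']+\tau+o(1).$$

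*Proof.* An image that is not $\varepsilon$-overfit contributes at most $\varepsilon$ to the first gap, and $\varepsilon$ is arbitrary.

For the second claim, suppose that a training image of class $y$ is certified at $\rho$ and is not $\varepsilon$-overfit. Then $\bar p^{\,y}_y>1/2+\Delta(\rho)-\varepsilon$. Votes sum to one, so every test image of class $y$ that is not $\varepsilon$-overfit has $p_y(x)\ge\bar p^{\,y}_y-c\varepsilon$. For small $\varepsilon$, it is certified at $\rho'$. Finally, apply Theorem 1 to an independent sample, about which $f$ has no information. It shows that a test image is $\varepsilon$-overfit with probability $o(1)$. ∎

Mutual information could in principle be held in a form, such as parities, that says nothing about any one pixel. The quantities $t_a$ concern single pixels, so the proof gives more.

**Corollary 2.** *Suppose that images are uniform on $\mathcal S^d$, that $k\to\infty$ with $k^2=o(d)$, and that $N=q^{(R+o(1))k}$ for a fixed $R\in(0,1)$. Suppose that $f$ has expected training accuracy $1-o(1)$. Then an observer who knows $f$, and $o(d)$ pixels of each training image, can correctly guess an expected fraction at least*
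$$\Big(1-\frac1c\Big)q^{R-1}+\frac1{cq}-o(1)$$
*of the remaining training pixels. Without $f$, the fraction is $1/q$.*

*Proof.* Here $\Lambda=(R+o(1))k\ln q$ and $I(f;X)\le nd\ln q$, so we can take $W=f$ in each class. All classes share the same $\bar p$, and at least $c-1$ classes $y$ have $\bar p_y\le1/2$.

In class $y$, let $G$ be the set of light images if $\bar p_y\le1/2$, and the empty set otherwise. By (11) with $i=y$ and the assumed accuracy, $\mathbb E|G|=o(n)$. Thus an expected fraction at least $1-1/c-o(1)$ of all images are not light.

The observer guesses the most likely value under $\mu_{a,j}$. This succeeds with conditional probability at least $e^{-H(\mu_{a,j})}$. By convexity, the average over $j\in J$ is at least $q^{-1}e^{t_a/k}$. This is always at least $1/q$, and it is at least $q^{(1-\delta)R-1-o(1)}$ if $a$ is not light. Let $\delta\to0$. ∎

## Matching Classifiers

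We now show that the constant in Theorem 1 cannot be improved. In this section the labels are random, and the common distribution $\pi$ has independent pixels. We also assume that a view has enough entropy to distinguish $N$ images: for some fixed $\delta>0$,
$$\ln N\le(1-\delta)\,\frac kd\,H(\pi).\tag{12}$$

**Theorem 2.** *For every $\alpha\in[0,1-1/c]$, there is a learner with $I\le(\alpha+o(1))N(d/k)\Lambda$ such that a fraction $1/c+\alpha-o(1)$ of the training images receive an expected vote of $1-o(1)$ for their own label.*

*Proof.* Select $\lfloor\alpha N\rfloor$ indices outside class 1. We will store labeled *templates* for the selected images. The classifier outputs the label of any template that the view triggers, and outputs class 1 if there is none.

It suffices to show two facts, each with probability $1-o(1)$. A view of a selected image triggers its own template, and a view of any training image triggers no other template. Fix $\varepsilon\in(0,\delta)$.

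*Case $\Lambda\ge\sqrt k$.* Here $\ln N=(1+o(1))\Lambda$. By (12), we can choose $K\subseteq[d]$ with
$$0\le\sum_{j\in K}H(\pi_j)-(1+\varepsilon)\frac dk\ln N\le\ln q.$$
The template of a selected image is its restriction to $K$. Thus $I\le(1+\varepsilon+o(1))\alpha N(d/k)\Lambda$.

A view of $x$ triggers a template if the two agree on $T\cap K$ and
$$U:=\sum_{j\in T\cap K}\ln\frac1{\pi_j(x_j)}\ge(1+\varepsilon/2)\ln N.$$
The mean of $U$ is at least $(1+\varepsilon)\ln N$. As a sum over $j\in K$, it has bounded, nonnegative, nonpositively correlated terms, so its variance is $O(\mathbb EU)$. Chebyshev's inequality gives the first fact. Any other template agrees with the view with conditional probability $e^{-U}$. A false trigger therefore has probability at most $N^{-\varepsilon/2}$.

*Case $\Lambda<\sqrt k$.* Here many images share one template, as with the memory vectors of Iscen et al. (2018). Choose functions $\chi_j:\mathcal S\to\mathbb R$ with mean 0 and variance 1 under $\pi_j$. They satisfy $|\chi_j|\le\beta^{-1/2}$.

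Divide the selected images of each class into groups of size at most $g=\lceil k/\Lambda^2\rceil$, using at most $N/g+c\le\Lambda^2e^\Lambda+c$ groups in total. Set $\theta^2=2(1+\varepsilon)\Lambda/k$, so that $g\theta^2=o(1)$. The template of a group $A$ is the vector
$$w_j=\theta\sum_{a\in A}\chi_j(X_{a,j})+\xi_{A,j},\qquad j\in[d],$$
where the $\xi_{A,j}$ are independent standard Gaussians. The capacity bound for Gaussian channels gives
$$I\le\sum_A\frac d2\ln(1+|A|\theta^2)\le(1+\varepsilon)\alpha N\frac dk\Lambda.$$

A view of $x$ triggers $w$ if
$$\sum_{j\in T}w_j\chi_j(x_j)\ge u:=\sqrt{(2+\varepsilon)k\Lambda}.$$
Given $T$, the summands are independent. For a member of the group, the sum has mean $k\theta=\sqrt{(2+2\varepsilon)k\Lambda}$ and variance $O(k)$. Since $\Lambda\to\infty$, this gives the first fact.

For an image outside the group, the summands are uniformly sub-Gaussian, with mean 0 and variance $1+o(1)$. At $\lambda=u/k=o(1)$, each has log-moment generating function $(1+o(1))\lambda^2/2$. By Chernoff's bound, the trigger probability is at most $e^{-(1+\varepsilon/2-o(1))\Lambda}$. A union bound over groups gives the second fact.

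In both cases, let $\varepsilon\to0$ sufficiently slowly. ∎

**Corollary 3.** *Fix $\tau\ge0$ and $\lambda\in(0,\ln2)$. Among learners with $I\le\tau N(d/k)\Lambda$, the best expected training accuracy of the base classifier is*
$$\min\{1,\ 1/c+\tau\}+o(1).$$
*The same formula gives the best expected certified training accuracy at radius $\lfloor\lambda d/k\rfloor$.*

*Proof.* By (3) and (12), $k\to\infty$ and $k=o(d)$. Hence $\Delta(\lfloor\lambda d/k\rfloor)\to1-e^{-\lambda}\in(0,1/2)$. With random labels, both test accuracies are at most $1/c$, so Corollary 1 with $\rho'=0$ gives the upper bounds. For the lower bounds, let $\alpha$ increase to $\min\{\tau,1-1/c\}$ in Theorem 2. ∎

The factor $C$ in Theorem 1 is also sharp. Repeat each of $d/C$ independent pixels $C$ times. When $Ck^2=o(d)$, a mask meets $k$ distinct original pixels with probability $1-o(1)$. Theorem 2 then applies with $d/C$ in place of $d$.

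The same trade-off holds for expected model size. By Li and El Gamal (2018), any learner can be run with a seed $Z$, independent of the data, such that $H(f\mid Z)\le I+\ln(I+1)+O(1)$.

## Discussion

### Comparison to Earlier Bounds

Xu and Raginsky (2017) bound the expected generalization gap by $\sqrt{2\sigma^2I/N}$ when the loss of each fixed model is sub-Gaussian with variance proxy $\sigma^2$. Bouyahia, LeBlanc, and Marchand (2026) develop mutual-information bounds for data augmentation. For independent pixels, a vote $p_i(x)$ has variance proxy $O(k/d)$, by Hoeffding's argument for U-statistics. Using this concentration, as the law of robustness does, gives a gap of $O(\sqrt{\tau\Lambda})$. That bound is vacuous for every fixed $\tau>0$, whereas ours is $\tau+o(1)$.

| Method | Nats per image needed to fit random labels |
|---|---|
| Bounded loss | $\Omega(1)$ |
| Concentration or strong data processing | $\Omega(d/k)$ |
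| This work (necessary and sufficient) | $(1-1/c+o(1))\,(d/k)\ln(N/k)$ |

The closest earlier result is that of Brown et al. (2021), who study noisy copies of random binary training points. Their argument gains a logarithm because the answer must name one of the $N$ points. For binary decisions, the bounds of Feldman, Kornowski, and Lyu (2025) scale as the reciprocal of a contraction coefficient, which is $k/d$ for ablation.

### Alternative Choices of Masks

No argument that uses only the retention probability $k/d$ can prove Theorem 1. Suppose the mask is instead one of $d/k$ fixed disjoint blocks, as in Hammoudeh and Lowd (2023). Take uniform images satisfying (12).

On each block, choose $f$ uniformly among the functions that correctly label every training image whose pattern on that block is unique. This law has divergence at most $N\ln c$ from that of a uniformly random function. Hence $I\le N(d/k)\ln c$. A pattern fails to be unique with probability at most $N/q^k=o(1)$, and each pixel affects one vote. Almost all training images are therefore certified at radius $(1/2-o(1))d/k$. Fixed and random masks give comparable radii, but overfitting with random masks costs a factor of order $\Lambda$ more.

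### Retaining Many Pixels

The condition $k\Lambda=o(d)$ cannot be dropped. Take uniform $\pm1$ pixels, labels $y_a=\pm1$, and $k\ll N\ll k^2$. Let $h\to\infty$ slowly, put $\theta^2=h/\binom k2$, and store
$$B_{jl}=\theta\sum_ay_aX_{a,j}X_{a,l}+\xi_{jl}\qquad(j<l),$$
with independent standard Gaussian noise. Classify a view by the sign of $\sum B_{jl}x_jx_l$, taken over retained pairs.

On a view of $X_a$, this sum has mean $y_a\sqrt{h\binom k2}$ and variance at most $2\binom k2$. The training accuracy therefore tends to one, while $I/N=O(h(d/k)^2)$. If $d/k=o(\Lambda)$ and $h$ grows slowly enough, this cost is $o((d/k)\Lambda)$.

## Conclusion

We have shown that overfitting under randomized ablation costs $(d/k)\ln(N/k)$ nats per image, and have derived the exact trade-off between stored information and certified training accuracy. The results are asymptotic and assume a fixed alphabet and limited dependence between pixels, so they do not give numerical bounds for CIFAR-10. We leave open the exact cost when $k\Lambda$ is comparable to $d$ or larger, and whether the observer of Corollary 2 can be made efficient.

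## References

- Anari, N.; Jain, V.; Koehler, F.; Pham, H. T.; and Vuong, T.-D. 2022. Entropic independence: optimal mixing of down-up random walks. *STOC*.
- Bouyahia, A.; LeBlanc, F.; and Marchand, M. 2026. The geometry of invariant learning: an information-theoretic analysis of data augmentation and generalization. arXiv:2602.14423.
- Brown, G.; Bun, M.; Feldman, V.; Smith, A.; and Talwar, K. 2021. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- Bubeck, S., and Sellke, M. 2021. A universal law of robustness via isoperimetry. *NeurIPS*.
- Carlen, E., and Cordero-Erausquin, D. 2009. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*.
- Cohen, J.; Rosenfeld, E.; and Kolter, J. Z. 2019. Certified adversarial robustness via randomized smoothing. *ICML*.
- Feldman, V.; Kornowski, G.; and Lyu, X. 2025. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
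- Hammoudeh, Z., and Lowd, D. 2023. Provable robustness against a union of $\ell_0$ adversarial attacks. arXiv:2302.11628.
- Han, T. S., and Verdú, S. 1993. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Iscen, A.; Furon, T.; Gripon, V.; Rabbat, M.; and Jégou, H. 2018. Memory vectors for similarity search in high-dimensional spaces. *IEEE Trans. Big Data*.
- Jia, J., et al. 2022. Almost tight L0-norm certified robustness of top-k predictions against adversarial perturbations. *ICLR*.
- Kumar, T.; Luo, K.; and Sellke, M. 2024. No free prune: information-theoretic barriers to pruning at initialization. arXiv:2402.01089.
- Levine, A., and Feizi, S. 2019. Robustness certificates for sparse adversarial attacks by randomized ablation. arXiv:1911.09272.
- Li, C. T., and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
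- Lovász, L. 1979. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*.
- Montanari, A. 2008. Estimating random variables from random sparse observations. *European Trans. Telecommunications*.
- Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Scholten, Y.; Schuchardt, J.; Bojchevski, A.; and Günnemann, S. 2023. Hierarchical randomized smoothing. arXiv:2310.16221.
- Tuncel, E. 2009. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory*.
- Westover, M. B., and O'Sullivan, J. A. 2008. Achievable rates for pattern recognition. *IEEE Trans. Inf. Theory*.
- Xu, A., and Raginsky, M. 2017. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Zhang, C.; Bengio, S.; Hardt, M.; Recht, B.; and Vinyals, O. 2017. Understanding deep learning requires rethinking generalization. *ICLR*.

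## Appendix A: Derivation of Equation (7)

Fix $\eta>0$ so small that $A_\eta=(1+\eta)\beta^{-\eta}$ satisfies $A_\eta(1-\delta)<1$. For $0\le h\le1/\beta$,
$$h^{1+\eta}-1-(1+\eta)(h-1)\le\eta A_\eta\,(h\ln h-h+1).$$
Indeed, both sides and their first derivatives vanish at $h=1$, and their second derivatives satisfy the same inequality. Substituting $h=h_{a,j}(v)$ and averaging over $v\sim\pi_j$ gives
$$1\le m_j:=\mathbb E_{v\sim\mu_{a,j}}\,h_{a,j}(v)^\eta\le1+\eta A_\eta D(\mu_{a,j}\|\pi_j),$$
where the lower bound is Jensen's inequality.

Thus $L_{a,l}^\eta$ is a submartingale under $P_a$. By Maclaurin's inequality,
$$\mathbb E_{P_a}L_{a,k}^\eta=\mathbb E_{T\subseteq J}\prod_{j\in T}m_j\le\Big(\frac1{|J|}\sum_{j\in J}m_j\Big)^k\le e^{\eta A_\eta t_a}.$$
For light $a$, Doob's inequality bounds the probability in (7) by
$$\exp\big(\eta\,[A_\eta(1-\delta)\Lambda-\ln(n/r)]\big)=e^{-\Omega(\Lambda)}.$$

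## Appendix B: Derivation of Equation (8)

Define independent centered vectors $\psi_a\in\mathbb R^{[d]\times\mathcal S}$ by
$$\psi_a(j,v)=\frac{\mathbf 1[X_{a,j}=v]-\pi_j(v)}{\sqrt{\pi_j(v)}}.$$
They satisfy $\|\psi_a\|^2\le d/\beta$ and, for $j\in J$,
$$\mathbb E[\psi_a(j,v)\mid V]=\sqrt{\pi_j(v)}\,\big(h_{a,j}(v)-1\big).$$
The extreme points of $\Omega$ are the vectors $\mathbf 1_S/r$ with $|S|\le r$. Writing $Y_S=\sum_{a\in S}\psi_a$, Jensen's inequality gives
$$\mathbb E\,\gamma\le\frac2{dr^2}\,\mathbb E\max_{|S|\le r}\|Y_S\|^2.$$
The right side no longer involves the learner.

For any functions $g_j$, the Gibbs variational principle and (1) give the following bound, as in Carlen and Cordero-Erausquin (2009):
$$\ln\mathbb E_\pi e^{\sum_jg_j(x_j)}=\sup_\nu\Big[\sum_j\mathbb E_{\nu_j}g_j-D(\nu\|\pi)\Big]\le\frac1C\sum_j\ln\mathbb E_{\pi_j}e^{Cg_j}.$$
For a fixed vector $u$, the contribution of pixel $j$ to $\langle u,\psi_a\rangle$ is centered and has range at most $2\|u(j,\cdot)\|/\sqrt\beta$. Hoeffding's lemma therefore yields
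$$\ln\mathbb E\,e^{\langle u,\psi_a\rangle}\le C\|u\|^2/(2\beta).$$
Expanding the square, for $a\notin S$ and $\lambda>0$ we obtain
$$\mathbb E\,e^{\lambda\|Y_S+\psi_a\|^2}\le e^{\lambda d/\beta}\ \mathbb E\,e^{(\lambda+2C\lambda^2/\beta)\|Y_S\|^2}.$$

Start from $\lambda_0=\beta/(8Cr)$ and remove one summand at a time. While $\lambda\le2\lambda_0$, each removal increases $\lambda$ by at most $\lambda_0/r$. So $\lambda$ stays at most $2\lambda_0$ for $r$ removals, and
$$\mathbb E\,e^{\lambda_0\|Y_S\|^2}\le e^{2\lambda_0rd/\beta}\qquad\text{whenever }|S|\le r.$$
There are at most $(en/r)^r$ such sets. Therefore
$$\mathbb E\max_{|S|\le r}\|Y_S\|^2\le\frac{2rd}\beta+\frac{8Cr^2}\beta\ln\frac{en}r,$$
and hence
$$k\,\mathbb E\,\gamma\le\frac{4k}{\beta r}+\frac{16\,Ck\ln(en/r)}{\beta d}=O\Big(\frac1\Lambda+\frac{Ck\Lambda}d\Big).$$
This is $o(1)$ by (3).
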